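# BOUNDED PICARD ITERATES OF NONEXPANSIVE MAPPINGS IN RADON–NIKODÝM LATTICES AND RELATED BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Introduction.** Suppose that $X$ is a real Banach space, that $f\in X$, and that $T:X\to X$ is nonexpansive (i.e. $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$). The question treated here is whether the equation

$$u-Tu=f \tag{1}$$

must have a solution when its Picard iterates

$$x_{n+1}=Tx_n+f,\qquad x_0\in X, \tag{2}$$

are bounded. We say that $X$ has *property* (BP) if this is so for all such $T$, $f$ and $x_0$. Conversely, a solution $u$ always gives $\|x_n-u\|\le\|x_0-u\|$. The following facts are known.

(a) Uniformly convex spaces have property (BP). This is Theorem 1 of Browder and Petryshyn [4].

(b) Bounded iterates yield an invariant bounded closed convex set. Hence the recent fixed point theorem of OpenAI [20] gives (BP) in every reflexive space. That theorem extends to weakly compact convex sets in spaces with the Radon–Nikodým property (see the account of a note of Tanaka in [3, §6]).

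(c) Some nonreflexive spaces have property (BP). For $l^1$ this follows from the work of Lim [15] on asymptotic centers. It also holds in nonreflexive spaces with the fixed point property, for which see [8]. It fails in $c_0$, $l^\infty$ and $L^1[0,1]$, and in a renorming of $l^1$ [15].

In this note we replace reflexivity by three conditions on a projection of $X^{**}$ onto a separable space $X$ (Theorem 1). We deduce, without separability, that *every Banach lattice with the Radon–Nikodým property has property* (BP) (Theorem 2). So does every space with a boundedly complete 1-unconditional decomposition into reflexive subspaces (Theorem 3). The case of a single summand is the reflexive result in (b). Finally, a dual Banach lattice has the Radon–Nikodým property exactly when it has (BP) in every equivalent lattice norm (Theorem 4).

These spaces may fail the fixed point property for bounded closed convex sets, as $l^1$ does. Their asymptotic centers need not be weakly compact, as the sequence $(e_n,0)$ in $l^2\oplus_\infty l^1$ shows. The usual reduction to the theorems in (b) is therefore unavailable, and we do not use those theorems.

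We do borrow an idea from [20]. The telescoping differences and the estimate in Step 2 below are adapted from that paper. There, convex combinations of approximate fixed points must return arbitrarily close in norm to a chosen point, which is obtained from weak compactness. Steps 3–5 replace this by a second minimality argument, in which any decrease of distance, however small, suffices. Step 1 is the argument of Goebel [11] and Karlovitz [14].

**DEFINITION 1.** Let $P$ be a linear projection of norm one of $X^{**}$ onto $X$. For a bounded family $(y_i)$ in $X$ and an ultrafilter on its index set, put

$$\operatorname{Lim}y_i=P\big(w^*\text{-}\lim y_i\big),$$

the weak\* limit being taken in $X^{**}$ along the ultrafilter. A subset of $X$ is *$P$-closed* if it contains all such limits of bounded families of its elements. An *asymptotic ball* is a set $\{y:\limsup_n\|y-a_n\|\le r\}$, where $\{a_n\}$ is a bounded sequence.

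The operation $\operatorname{Lim}$ is linear, agrees with norm limits, and satisfies $\|\operatorname{Lim}y_i\|\le\lim\|y_i\|$. Thus closed balls are $P$-closed, and $P$-closed sets are norm closed. A chain of nonempty bounded $P$-closed sets has nonempty intersection: choose a point in each set and apply $\operatorname{Lim}$ along an ultrafilter containing the tails of the chain. For sequences we use one fixed free ultrafilter.

**THEOREM 1.** *Let $X$ be separable, and let $P$ be a projection of norm one of $X^{**}$ onto $X$ such that:*

(A) *every asymptotic ball is $P$-closed;*

(B) *for every $\varepsilon>0$, every nonempty bounded convex $P$-closed set $D$ has a convex $P$-closed proper subset $D'$, possibly empty, with $\operatorname{diam}(D\setminus D')<\varepsilon$;*

(C) $\|I-2P\|<2$.

*Then, for nonexpansive $T$, Equation (1) is solvable if and only if the sequence (2) is bounded. More generally, a nonexpansive self-mapping of a convex $P$-closed subset $C$ of $X$ has a fixed point whenever it has a bounded orbit.*

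**PROOF OF THEOREM 1.** The first assertion follows from the second, applied to $x\mapsto Tx+f$. Suppose, then, that $T:C\to C$ is nonexpansive, has a bounded orbit $\{x_n\}$, and has no fixed point.

*Step 1. A minimal invariant set.* The set

$$\{y\in C:\limsup\|y-x_n\|\le\limsup\|x_0-x_n\|\}$$

is nonempty, bounded, convex, $P$-closed and $T$-invariant. By Zorn's lemma it contains a minimal set $K$ with these properties. Put $\delta(y)=\|Ty-y\|$, and call a sequence $\{a_n\}$ in $K$ *almost fixed* if $\delta(a_n)\to0$.

The contraction principle defines mappings $R_n:K\to K$ by

$$R_ny=n^{-1}y+(1-n^{-1})TR_ny .$$

It follows from this equation that $R_n$ is nonexpansive and that

$$\delta(R_ny)\le n^{-1}\operatorname{diam}K,\qquad \|R_ny-y\|\le(n-1)\delta(y). \tag{3}$$

In particular, almost fixed sequences exist.

If $\{a_n\}$ is almost fixed, the sublevel sets in $K$ of $y\mapsto\limsup\|y-a_n\|$ are convex and invariant, and they are $P$-closed by (A). By minimality, this function has a constant value $r(a)$ on $K$. If $\{b_j\}$ is also almost fixed and $z=\operatorname{Lim}b_j$, then $z\in K$ and $\|a_n-z\|\le r(b)$ for every $n$. Hence $r(a)\le r(b)$. The constant is therefore the same for all almost fixed sequences, including their subsequences. It is positive because $T$ has no fixed point. After multiplying the norm by a constant, we have

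$$\lim_n\|y-a_n\|=1\quad\text{for all }y\in K\text{ and all almost fixed }\{a_n\}. \tag{4}$$

We shall need iterated limits over $K$. By a *generalized point* we mean a rule $\xi$ which assigns a vector $\xi[F]\in X$ to each bounded $F:K\to X$, and a number $\xi[g]$ to each bounded $g:K\to\mathbb R$, subject to these conditions:

- On real functions, $\xi$ is the limit along an ultrafilter on $K$.
- On vector functions, $\xi$ is linear and $\|\xi[F]\|\le\xi[\,\|F\|\,]$.
- The vector $\xi[F]$ lies in every $P$-closed set containing $F(K)$. In particular, $\xi$ preserves constants.

Evaluation at a point of $K$ is a generalized point. If $\xi$, $\xi^i$ and $\eta^p$ ($p\in K$) are generalized points and $G:K\to K$ is any mapping, the three conditions are inherited by

$$F\mapsto\xi[F\circ G],\qquad F\mapsto\operatorname{Lim}_i\xi^i[F],\qquad F\mapsto\xi\big[p\mapsto\eta^p[F]\big].$$

In the second rule, the ordinary ultrafilter limit is used for real functions.

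*Step 2. A family of mappings.* We construct a nonempty family $\mathcal M$ of nonexpansive mappings of $K$ into the unit ball such that each $M\in\mathcal M$ has the following properties.

(i) $M\circ R_n\in\mathcal M$ for every $n$.

(ii) For $0<t<1$ there are $M'\in\mathcal M$ and $M^p\in\mathcal M$ ($p\in K$) with

$$M(tp+(1-t)y)=tM'(p)+(1-t)M^p(y)\qquad(p,y\in K).$$

(iii) $\liminf_n\|M(a_n)-\eta[M]\|\ge1$ for every almost fixed $\{a_n\}$ and every generalized point $\eta$.

Call $Q:K\times K\to K$ *admissible with weight* $w\in(0,1]$ if, for all $y,y',b,a\in K$,

$$\|Q(y,b)-Q(y',b)\|\le w\|y-y'\|, \tag{5}$$

$$\|Q(y,b)-a\|\le w\|y-a\|+c\|b-a\|+(1-w-c)+e(a). \tag{6}$$

Here $c\in[0,1-w]$ is a constant, and $e$ is a function tending to zero along every almost fixed sequence. Both may depend on $Q$.

The mapping $Q(y,b)=y$ is admissible with weight $1$. If $Q$ is admissible with weight $w$, $0<t<1$ and $p\in K$, then

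$$Q_n(y,b)=Q(R_ny,b),$$

$$Q'(y,b)=Q(ty+(1-t)b,\,b),\qquad Q^p(y,b)=Q(tp+(1-t)y,\,b)$$

are admissible with weights $w$, $tw$ and $(1-t)w$ respectively. Indeed, (5) is immediate. To obtain (6) for $Q_n$, add $w(n-1)\delta$ to $e$ and use (3). For $Q'$, replace $c$ by $c+(1-t)w$. For $Q^p$, add $tw\,\big|\|p-a\|-1\big|$ to $e(a)$ and use (4).

Fix an almost fixed sequence $\{b_j\}$. Let $\mathcal M$ consist of all mappings

$$M(y)=w^{-1}\operatorname{Lim}_j\big(Q(y,b_j)-Q(b_j,b_j)\big)$$

with $Q$ admissible of weight $w$. By (4) and (5), $M$ is nonexpansive and $\|M(y)\|\le1$.

Since $\|R_nb_j-b_j\|\to0$ as $j\to\infty$, the mapping associated with $Q_n$ is $M\circ R_n$. This proves (i).

If $M'$ and $M^p$ are associated with $Q'$ and $Q^p$, then

$$tw\,M'(p)=\operatorname{Lim}_j\big(Q(tp+(1-t)b_j,b_j)-Q(b_j,b_j)\big),$$

$$(1-t)w\,M^p(y)=\operatorname{Lim}_j\big(Q(tp+(1-t)y,b_j)-Q(tp+(1-t)b_j,b_j)\big).$$

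Addition gives (ii).

For (iii), put $\Phi(y)=\operatorname{Lim}_jQ(y,b_j)\in K$. Taking $y=a$ in (6) and using (4), we get $\|\Phi(a)-a\|\le1-w+e(a)$. Since $wM-\Phi$ is constant,

$$w\|M(a_n)-\eta[M]\|=\|\Phi(a_n)-\eta[\Phi]\|\ge\|a_n-\eta[\Phi]\|-1+w-e(a_n).$$

As $\eta[\Phi]\in K$, the right side tends to $w$ by (4). This proves (iii).

*Step 3. A second minimal set.* Say that a set $D$ *carries* a generalized point $\xi$ if $\xi[M]\in D$ for all $M\in\mathcal M$. Consider the bounded convex $P$-closed sets which carry some $\xi$ with $\xi[\delta]=0$. They are nonempty, and the unit ball is one of them, with $\xi[F]=\operatorname{Lim}F(b_j)$.

Given a chain of such sets $D_i$, with corresponding generalized points $\xi^i$, take the limit $\xi$ of the $\xi^i$ along an ultrafilter containing the tails of the chain. Then $\xi[\delta]=0$, and $\bigcap D_i$ carries $\xi$. Hence there is a minimal set of this kind. Fix such a set $D$, and a generalized point $\xi$ carried by $D$ with $\xi[\delta]=0$.

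*Step 4. A decrease of distance.* We claim that there are $x\in K$ and a generalized point $\eta$ carried by $D$ such that

$$\theta:=\eta\big[y\mapsto\|y-x\|\big]<1. \tag{7}$$

We do not require $\eta[\delta]=0$.

Suppose the claim is false. For $v\in X$ and $0\le s\le1$ put

$$\psi(v,s)=\inf\big\{\eta[y\mapsto\|v+sy\|]:\ D\text{ carries }\eta\big\}.$$

The function $\psi$ is Lipschitzian, $\psi(v,0)=\|v\|$, and $\psi(-x,1)\ge1$ for all $x\in K$. Moreover,

$$\xi\big[p\mapsto\psi(v+\alpha p,\,s-\alpha)\big]\ge\psi(v,s)\qquad(0\le\alpha\le s). \tag{8}$$

This is clear for $\alpha=0$, and it holds for $\alpha=s$ because $D$ carries $\xi$. Otherwise let $t=\alpha/s$. Given $\varepsilon>0$, choose for each $p\in K$ a generalized point $\eta^p$, carried by $D$, which attains the infimum $\psi(v+\alpha p,s-\alpha)$ to within $\varepsilon$. Define

$$\eta[F]=\xi\Big[p\mapsto\eta^p\big[y\mapsto F(tp+(1-t)y)\big]\Big].$$

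By (ii), for every $M\in\mathcal M$,

$$\eta[M]=t\,\xi[M']+(1-t)\,\xi\big[p\mapsto\eta^p[M^p]\big]\in D .$$

Thus $D$ carries $\eta$. It follows that $\psi(v,s)\le\eta[y\mapsto\|v+sy\|]$, and this exceeds the left side of (8) by at most $\varepsilon$. So (8) holds.

Let $\{z_k\}$ be dense in $K$. We choose $y_1,y_2,\dots$ in $K$ successively, so that $\delta(y_n)<2^{-n}$ and

$$\psi(v+\alpha y_n,\,s-\alpha)\ge\psi(v,s)-2^{-n} \tag{9}$$

whenever $0\le\alpha\le s\le1$ and $v$ belongs to the compact set

$$\Big\{-z_k+\sum_{i<n}\alpha_iy_i:\ k\le n,\ 0\le\alpha_i\le1\Big\}.$$

To see that this is possible, observe that the functions $(v,s,\alpha)\mapsto\psi(v+\alpha p,s-\alpha)-\psi(v,s)$, for $p\in K$, have a common Lipschitz constant. It therefore suffices to obtain (9), with error $2^{-n-1}$, at finitely many triples. By (8), each of these conditions holds on a member of the ultrafilter of $\xi$. So does the condition $\delta<2^{-n}$.

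Let $k\le n\le m$, and let $\alpha_n,\dots,\alpha_m\ge0$ have sum $1$. Starting from $(v,s)=(-z_k,1)$ and applying (9) at the indices $n,\dots,m$, we find

$$\Big\|\sum_{i=n}^m\alpha_iy_i-z_k\Big\|\ge1-2^{1-n}.$$

By the separation theorem, some functional of norm at most one is at least $1-2^{1-n}$ at all the vectors $y_i-z_k$ with $i\ge n$. Hence $y^{**}=w^*\text{-}\lim y_n$ satisfies $\|y^{**}-z_k\|\ge1$ for every $k$. Since $\{y_n\}$ is almost fixed, (4) gives the opposite inequality. By density,

$$\|y^{**}-y\|=1\qquad(y\in K).$$

Now $z=Py^{**}$ belongs to $K$, and

$$\|y^{**}+y_n-2z\|=\|(I-2P)(y^{**}-y_n)\|\le\|I-2P\| .$$

Passing to the weak\* limit gives $2=2\|y^{**}-z\|\le\|I-2P\|$, contrary to (C). This proves (7).

*Step 5. Conclusion.* Take $x,\eta,\theta$ as in (7). By (B), there is a convex $P$-closed set $D'\subsetneq D$ with $\operatorname{diam}(D\setminus D')<1-\theta$. Define a generalized point by

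$$\zeta[F]=\operatorname{Lim}_n\eta[F\circ R_n].$$

By (3), $\zeta[\delta]=0$.

Fix $M\in\mathcal M$ and put $d_n=\eta[M\circ R_n]$. By (i), $d_n\in D$, so that $\zeta[M]=\operatorname{Lim}d_n\in D$. Since $M\circ R_n$ is nonexpansive, (7) gives $\|d_n-M(R_nx)\|\le\theta$. The sequence $\{R_nx\}$ is almost fixed, and (iii) therefore yields

$$\liminf_n\|d_n-\zeta[M]\|\ge1-\theta .$$

If $\zeta[M]$ were in $D\setminus D'$, then $d_n$ would lie in $D'$ for all large $n$, and so would $\operatorname{Lim}d_n=\zeta[M]$. Hence $\zeta[M]\in D'$. As $M$ was arbitrary, $D'$ carries $\zeta$, which contradicts the minimality of $D$. q.e.d.

**REMARK.** Let $X=E^*$ be separable and let $P$ be restriction to $E$. Then $\operatorname{Lim}$ is the weak\* limit in $E^*$. Condition (B) is automatic, because every nonempty bounded subset of a separable dual has nonempty weak\* open slices of arbitrarily small diameter [19]. Thus (A) and (C) imply both (BP) and the fixed point property for weak\* compact convex sets.

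Semicontinuity hypotheses of the type (A) occur in [7], and the condition $\|I-2P\|=1$ is studied in [10]. We do not know whether (A) can be omitted from Theorem 1. We shall see that (B) and (C) cannot.

**THEOREM 2.** *Every Banach lattice with the Radon–Nikodým property has property* (BP).

**PROOF OF THEOREM 2.** A separable set generates a separable closed sublattice. By repeating this construction countably often, we find a separable closed sublattice which contains $x_0$ and is invariant under $x\mapsto Tx+f$. It inherits the Radon–Nikodým property, so we may assume $X$ separable.

We use these standard facts ([1, Chapters 1 and 4], [18, §2.4]).

- A Banach lattice containing no copy of $c_0$ has order continuous norm and is a projection band in its bidual.
- If the norm is order continuous, then for $v\ge0$ and $\varepsilon>0$ there is a positive functional $\varphi$ with $\|x\|\le\varphi(x)+\varepsilon$ for $0\le x\le v$.
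- If the norm is order continuous, then for each continuous functional $g$ there is a band projection $\pi$ with $g\circ(2\pi-I)=|g|$.

The Radon–Nikodým property excludes $c_0$. Let $P$ be the band projection of $X^{**}$ onto $X$. Then $0\le P\le I$, and $I-2P$ preserves absolute values. Hence (C) holds.

To prove (A), let $(y_i)$ be a bounded family in a convex set $B$. Let $y^{**}$ be its weak\* limit along an ultrafilter, and put $z=Py^{**}$. We first show that

$$\inf_{y\in B}\big\|\,|y-z|\wedge v\,\big\|=0\qquad(v\in X,\ v\ge0). \tag{10}$$

This goes back to Bukhvalov and Lozanovskii [5]. Given $v$ and $\varepsilon$, choose $\varphi$ as above. The element $s=y^{**}-z$ is disjoint from $v$, so

$$0=(|s|\wedge v)(\varphi)=\inf\{|s|(g)+(\varphi-g)(v):0\le g\le\varphi\}.$$

Choose $g$ for which this sum is less than $\varepsilon$. Suppose the seminorm $d\mapsto g(|d|)$ were at least $\varepsilon$ on $B-z$. The separation theorem would give $h\in X^*$ with $|h|\le g$ and $h\ge\varepsilon$ on $B-z$. Then $\varepsilon\le s(h)\le|s|(g)<\varepsilon$, which is impossible. Thus $g(|d|)<\varepsilon$ for some $d\in B-z$, and

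$$\big\|\,|d|\wedge v\,\big\|\le g(|d|)+(\varphi-g)(v)+\varepsilon<3\varepsilon .$$

This proves (10).

Given $N$ and $\varepsilon$, use (10) to choose $d_1,\dots,d_N\in B-z$ successively, with $\|\,|d_j|\wedge v_j\|<\varepsilon$, where $v_j=\sum_{i<j}|d_i|$. For any $a\in X$ put $p_j=|z-a|\wedge|d_j|$. Then $|z+d_j-a|\ge|z-a|-p_j$. Repeated use of $p+q=p\vee q+p\wedge q$ gives

$$\sum_{j=1}^Np_j\le|z-a|+\sum_{j=1}^N|d_j|\wedge v_j .$$

Adding these inequalities and taking norms, we obtain

$$(N-1)\|z-a\|\le\sum_{j=1}^N\|z+d_j-a\|+N\varepsilon\qquad(a\in X). \tag{11}$$

If $B=\{y:\limsup\|y-a_n\|\le r\}$, it follows that $(N-1)\limsup\|z-a_n\|\le N(r+\varepsilon)$. Letting $\varepsilon\to0$ and $N\to\infty$ shows that $z\in B$. This proves (A).

To prove (B), give the lattice $X\oplus X$ the sum norm. Let $S$ be the set of its elements $v$ such that $|v|\le(x^+,x^-)$ for some $x\in D$. Every nonempty bounded subset of a space with the Radon–Nikodým property has slices of arbitrarily small diameter [6, Chapter V]. Choose a nonempty slice $\{v\in S:g(v)>c\}$ of diameter less than $\varepsilon$. Each isometry $2\pi-I$, with $\pi$ a band projection, maps $S$ onto itself. We may therefore assume that $g=(g_1,g_2)$ is positive. Put

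$$H(x)=g_1(x^+)+g_2(x^-),\qquad D'=\{x\in D:H(x)\le c\}.$$

The function $H$ is convex, and $D'\ne D$ since the slice is nonempty. For $x\in D\setminus D'$ the pair $(x^+,x^-)$ lies in the slice, so $\operatorname{diam}(D\setminus D')<\varepsilon$. Finally, $0\le P\le I$ implies

$$(\operatorname{Lim}y_i)^\pm\le\operatorname{Lim}y_i^\pm\le w^*\text{-}\lim y_i^\pm .$$

Hence $H(\operatorname{Lim}y_i)\le\lim H(y_i)$, and $D'$ is $P$-closed. Theorem 1 now applies. q.e.d.

**REMARK.** Theorem 2 covers the nonreflexive spaces $L\log L$, $L^{p,1}$, $L^p(l^1)$ and $l^1(L^p)$ over $[0,1]$, for $1<p<\infty$, in every equivalent lattice norm.

**DEFINITION 2.** Let $X$ have a Schauder decomposition into closed subspaces $X_1,X_2,\dots$, some of which may be zero. Denote the partial sum projections by $S_n$, with $S_0=0$. The decomposition is *boundedly complete* if every series $\sum v_n$ with $v_n\in X_n$ and bounded partial sums converges.

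**THEOREM 3.** *Let $X$ have a Schauder decomposition into reflexive subspaces such that*

$$\|I-(S_m-S_n)\|\le1\quad(0\le n\le m),\qquad \sup_n\|I-2S_n\|<2. \tag{12}$$

*Then $X$ has property* (BP) *if and only if the decomposition is boundedly complete. In particular, this equivalence holds for every 1-unconditional decomposition into reflexive subspaces.*

**PROOF OF THEOREM 3.** Suppose the decomposition is boundedly complete. We pass to a separable closed subspace which contains $x_0$ and is invariant under $x\mapsto Tx+f$ and under all the $S_n$. It inherits the hypotheses, so we may assume $X$ separable.

Letting $m\to\infty$ in (12) gives $\|S_n\|\le1$. Since $S_nX$ is reflexive, $S_n^{**}$ takes its values in $S_nX$. By bounded completeness, the norm limit

$$Px^{**}=\lim_nS_n^{**}x^{**}$$

exists. It defines a projection of norm one onto $X$ with $S_nP=S_n^{**}$, and (12) gives (C). The kernel of $P$ is the annihilator of $E=\overline{\bigcup S_n^*X^*}$. Thus $X$ is identified isometrically with $X^{**}/E^\perp=E^*$, and $P$ with restriction to $E$. Condition (B) follows from the remark after Theorem 1.

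Let $z=\operatorname{Lim}y_i$, where the $y_i$ lie in an asymptotic ball $B$. For each $n$, $S_ny_i$ tends weakly to $S_nz$. Hence $\inf\{\|S_nd\|:d\in B-z\}=0$ by Mazur's theorem. We can therefore choose $d_1,\dots,d_N\in B-z$ and $0=n_0<n_1<\dots<n_N$ alternately, so that the projections $\pi_j=S_{n_j}-S_{n_{j-1}}$ satisfy $\|(I-\pi_j)d_j\|<\varepsilon$. By (12),

$$\|(I-\pi_j)(z-a)\|\le\|z+d_j-a\|+\varepsilon\qquad(a\in X).$$

The identity $NI=S_{n_N}+\sum_j(I-\pi_j)$ now gives (11), and (A) follows as before. By Theorem 1, $X$ has property (BP).

For the converse we use a diagonal mapping of the kind employed by Fonf, Lin and Wojtaszczyk [9]. Suppose the sums $s_n=v_1+\dots+v_n$, with $v_k\in X_k$, are bounded and divergent. Put

$$Tx=\sum_{n\ge1}2^{-n}\big(s_n+(I-S_n)x\big).$$

This mapping is affine, and it is nonexpansive by (12). Since $s_n+(I-S_n)s_m=s_{\max(n,m)}$, it preserves the closed convex hull of $\{s_m\}$, and so has a bounded orbit. If $Tx=x$, applying $S_k-S_{k-1}$ gives $(S_k-S_{k-1})x=v_k$ for every $k$. Then $s_n\to x$, a contradiction. q.e.d.

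**REMARK.** For one-dimensional summands, Theorem 3 is close to the theorem of Lin [16] on weakly compact convex sets in spaces with a 1-unconditional basis. The use of (C) in Step 4 corresponds to his change of signs. With infinite-dimensional summands, Theorem 3 includes all reflexive spaces and their $l^1$-sums.

The constant $2$ in (C) and (12) is sharp, by Lim's example [15]. Give $l^1$ the norm $\max(\|x^+\|_1,\|x^-\|_1)$. All coordinate projections are contractive, so the preceding proof gives (A), (B) and $\|I-2P\|\le\sup\|I-2S_n\|\le2$. The isometry

$$(t_1,t_2,\dots)\mapsto\Big(1-\sum t_i,\ t_1,\ t_2,\dots\Big)$$

has the bounded orbit $0,e_1,e_2,\dots$ and no fixed point.

**THEOREM 4.** *Let $X$ be the dual of a Banach lattice. Then $X$ has the Radon–Nikodým property if and only if it has property* (BP) *in every equivalent lattice norm.*

**PROOF OF THEOREM 4.** One implication follows from Theorem 2. For the other we use the theorem of Lotz that a dual Banach lattice without the Radon–Nikodým property contains a lattice isomorphic copy of $Y=l^\infty$ or of $Y=L^1[0,1]$ (see [18, §§2.4 and 5.4] and [12]). Let $J:Y\to X$ be the lattice embedding.

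In either case there is a nonexpansive $U:Y\to Y$ with a bounded orbit and no fixed point. In $l^\infty$ we take the mapping of Prus (see [13]),

$$U(t_1,t_2,\dots)=(1+\limsup t_n,\ t_1,\ t_2,\dots).$$

The orbit of $0$ lies in the unit ball. A fixed point would be a constant sequence whose value $c$ satisfies $c=1+c$.

In $L^1[0,1]$ we take Sine's variant [21] of the mapping of Alspach [2]. For $0\le h\le1$ put

$$Ah(t)=\begin{cases}\min(2h(2t),1),&t<1/2,\\ (2h(2t-1)-1)^+,&t\ge1/2.\end{cases}$$

This is an isometry of the order interval into itself. Hence $Uh=1-A(h^+\wedge1)$ is nonexpansive on $L^1$ and has bounded range. Suppose $Uh=h$. The set $\{0<Ah<1\}$ has at most half the measure of $\{0<h<1\}$, so $h$ is an indicator function. Then $h=1-h\circ\sigma$, where $\sigma t=2t\bmod1$. Since $\sigma^2$ is ergodic, $h$ is constant, and so $h=1/2$. This is a contradiction.

We now construct an equivalent lattice norm $N$ on $X$ for which $J$ is isometric and has a contractive linear left inverse $V$. Recall that a positive functional on a closed sublattice has a positive extension of the same norm.

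If $Y=l^\infty$, extend the coordinate functionals of $JY$ in this way to functionals $\varphi_n$, and put

$$N(x)=\max\Big(\sup_n\varphi_n(|x|),\ \|x\|/\|J\|\Big),\qquad Vx=(\varphi_n(x))_n .$$

If $Y=L^1$, extend $Jh\mapsto\int h$ to a positive functional $\varphi$, and put

$$N(x)=\max\big(\varphi(|x|),\ \|x\|/\|J\|\big).$$

The Hausdorff completion of $X$ for the seminorm $\varphi(|x|)$ is an abstract $L^1$-space containing $Y$ isometrically as a closed sublattice. Such a sublattice is the range of a contractive projection [17, §1.b], and this provides $V$.

The mapping $T=JUV$ is nonexpansive for $N$. It has a bounded orbit, since $T^nJ=JU^n$. A fixed point $x$ of $T$ would give the fixed point $Vx$ of $U$. Hence $(X,N)$ fails (BP). q.e.d.

**REMARK.** The verification of (A) and (C) in Theorem 2 used only the absence of $c_0$, and so applies to $L^1[0,1]$. The mapping $U$ above therefore shows that (B) cannot be omitted from Theorem 1.
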